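# Sharp $k^{-2/3}$ complexity in the best function value for ADMM and the strictly contractive Peaceman–Rachford splitting method with small constant inertia

Claude

*Autonomous unpublished manuscript*

**Keywords:** Convex programming; Peaceman–Rachford splitting method; ADMM; Inertial step; Indefinite proximal term; Iteration complexity

## Abstract

We study the best function value of ADMM and of the proximal strictly contractive Peaceman–Rachford splitting method on two-block convex programs with a saddle point. The second method may have an indefinite proximal term and a constant inertial parameter, both within explicit bounds. The known rate for the smallest absolute objective error among the first $k$ iterates is $o(1/\sqrt k)$. We improve it to $o(k^{-2/3})$, with a uniform $O(k^{-2/3})$ bound, without smoothness, strong convexity or an error bound. An iterate with this accuracy can be selected from the function values alone. For each horizon, we construct a polyhedral problem, of dimension growing with the horizon, that attains the uniform bound up to a constant. More generally, the $j$th smallest error among the iterates $N+1,\dots,2N$ has worst-case order exactly $\max\{N^{-2/3},\sqrt j/N\}$. The worst-case exponent of the best feasibility residue remains $1/2$.

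## 1. Introduction

This paper concerns the two-block convex program

$$\min\{\theta(x):=\theta_1(x_1)+\theta_2(x_2)\mid A_1x_1+A_2x_2=b,\ x_i\in\mathcal X_i,\ i=1,2\}.\tag{1.1}$$

Here $\theta_i:\mathbb R^{n_i}\to\mathbb R$ is convex, $\mathcal X_i$ is nonempty, closed and convex, and $\theta^*$ denotes the optimal value. For $\beta>0$, put

$$\mathcal L_\beta(x_1,x_2,\lambda)=\theta(x)-\lambda^T(A_1x_1+A_2x_2-b)+\frac\beta2\|A_1x_1+A_2x_2-b\|^2.\tag{1.2}$$

The alternating direction method of multipliers (ADMM) [1,2] minimizes (1.2) in each block and then updates $\lambda$. The strictly contractive Peaceman–Rachford splitting method (SCPRSM) of He et al. [3] updates $\lambda$ after each block. Gu et al. [4] allowed proximal terms and two different step sizes. The inertial step of Alvarez and Attouch [5] was added to these methods by Chen et al. [6] and Dou et al. [7]. Deng and Liu [8] combined it with an indefinite proximal term and called the resulting method IPSCPRSM.

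With $w=(x_1,x_2,\lambda)$ and a constant inertial parameter $\rho$, all these methods have the form

$$\begin{cases}
\bar w^k=w^k+\rho(w^k-w^{k-1}),\\
x_1^{k+1}\in\arg\min_{x_1\in\mathcal X_1}\{\mathcal L_\beta(x_1,\bar x_2^k,\bar\lambda^k)+\frac12\|x_1-\bar x_1^k\|_C^2\},\\
\lambda^{k+\frac12}=\bar\lambda^k-\alpha\beta(A_1x_1^{k+1}+A_2\bar x_2^k-b),\\
x_2^{k+1}\in\arg\min_{x_2\in\mathcal X_2}\{\mathcal L_\beta(x_1^{k+1},x_2,\lambda^{k+\frac12})+\frac12\|x_2-\bar x_2^k\|_D^2\},\\
\lambda^{k+1}=\lambda^{k+\frac12}-\gamma\beta(A_1x_1^{k+1}+A_2x_2^{k+1}-b),
\end{cases}\tag{1.3}$$

where the symmetric matrices $C$ and $D$ satisfy

$$C\succeq0,\qquad D+(1-\tau)\beta A_2^TA_2\succeq0.\tag{1.4}$$

Averages of the ADMM iterates converge at rate $O(1/k)$ [9], but averaging can destroy sparsity or low rank. For the iterates themselves, He and Yuan [10] proved that the step length is monotone and of order $1/\sqrt k$. Davis and Yin [11] obtained $o(1/\sqrt k)$ for the objective error and feasibility of the last iterate, and showed that their last-iterate exponent is tight. Recent lower bounds for the KKT residual appear in [12]. Faster nonergodic rates are known under smoothness or strong convexity [13,14], and for modified algorithms [15].

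For the inertial methods, complexity is stated in terms of the best iterate. The bounds in [6] and [8, Theorem 3.2] are

$$\min_{1\le i\le k}|\theta(x^i)-\theta^*|=o(1/\sqrt k),\qquad \min_{1\le i\le k}\|A_1x_1^i+A_2x_2^i-b\|=o(1/\sqrt k).\tag{1.5}$$

Deng and Liu list a better rate among their open topics. To our knowledge, no larger exponent in (1.5) was known for general convex problems, even for classical ADMM.

We determine both worst-case exponents. Put $\sigma=\alpha+\gamma$. Throughout, the parameters satisfy one of the following conditions.

**(A)** $\sigma>0$, $\tau\ge\alpha$, $\rho\in[0,1)$, and for some $\nu\in(0,1]$,

$$\begin{pmatrix}(1-\nu)(\tau-\alpha)&1-\alpha\\1-\alpha&2-(1+\nu)\sigma\end{pmatrix}\succeq0,\qquad \rho(1+\rho)<\nu(1-\rho)^2.\tag{1.6}$$

**(B)** $\alpha=0$, $\gamma=1$, $\tau=1$ and $\rho=0$.

**Remark 1.1.** Condition (B) gives classical, proximal and linearized ADMM. For $\gamma=\alpha\in(0,1)$, the matrix in (1.6) is positive definite at $\nu=0$ exactly when $\tau>(1+\alpha)/2$. Thus (A) covers SCPRSM and the whole range of $(\alpha,\tau)$ in [8], with $\rho$ in an interval determined by (1.6). The choice $(\alpha,\gamma,\tau,\nu)=(1,0,1,1)$ gives the inertial proximal ADMM of [6] for every constant $\rho\in[0,1/3)$. The second inequality in (1.6) is the usual condition for inertial iterations of averaged operators [16,17].

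Assume that (1.1) has a saddle point. We prove that the $j$th smallest of the errors $|\theta(x^k)-\theta^*|$, $N<k\le2N$, has worst-case order

$$\max\{N^{-2/3},\ \sqrt j/N\},\qquad 1\le j\le N.$$

The worst case is taken over all dimensions, with the initial distance and the norm of the optimal multiplier bounded. In particular, an iterate with objective error at most $\epsilon$ occurs within $O(\epsilon^{-3/2})$ iterations, instead of $O(\epsilon^{-2})$, and this order is optimal.

The upper bound compares iterates that are about $N^{1/3}$ steps apart. The comparison shows that the linear part of the objective error cannot cross zero quickly too often. The lower bound combines a linear problem whose error crosses zero rarely with a polyhedral problem whose objective value jumps near each crossing.

**Remark 1.2.** As in (1.5), the objective is evaluated at iterates that may be infeasible. Their feasibility residue is $o(1/\sqrt k)$, and its worst-case exponent cannot be improved. Also, [8] permits variable inertia under a summability hypothesis. That hypothesis alone gives no exponent larger than $1/2$ (Remark 4.1), so some restriction on the inertia is necessary.

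Section 2 contains the basic identity. Section 3 proves the upper bounds, Section 4 constructs the matching examples, and Section 5 concludes.

## 2. Preliminaries

We write $\|x\|_D^2=x^TDx$ even when $D$ is indefinite. A *trajectory* is a sequence $\{w^k\}_{k\ge-1}$ satisfying (1.3), with an arbitrary starting pair. A shift of a trajectory is again a trajectory. Put

$$r^k=A_1x_1^k+A_2x_2^k-b,\qquad s_i^{k+1}=\bar x_i^k-x_i^{k+1},\qquad p^k=A_2s_2^k,\qquad \zeta(w)=\lambda-\alpha\beta A_2x_2.$$

Both (A) and (B) imply

$$(1-\alpha)^2\le2(\tau-\alpha),\quad\text{and hence}\quad\tau\ge1/2.\tag{2.1}$$

So the subproblems in (1.3) are convex, and the formula

$$\|w\|_H^2=\|x_1\|_C^2+\|x_2\|_D^2+(1-\alpha)\beta\|A_2x_2\|^2+\frac1{\sigma\beta}\|\zeta(w)\|^2\tag{2.2}$$

defines a matrix $H\succeq0$ with $\|\zeta(w)\|^2\le\sigma\beta\|w\|_H^2$. The two multiplier updates give

$$\zeta(\bar w^k-w^{k+1})=\sigma\beta r^{k+1}.\tag{2.3}$$

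### 2.1. Variational characterization

**Assumption 2.1.** The Lagrangian of (1.1) has a saddle point $w^*=(x_1^*,x_2^*,\lambda^*)$, and the subproblems in (1.3) have solutions.

Let $f_i$ be $\theta_i$ plus the indicator function of $\mathcal X_i$. Then $x^*$ is feasible and $A_i^T\lambda^*\in\partial f_i(x_i^*)$. In particular, the constant sequence $w^*$ is a trajectory. The optimality conditions in (1.3) are

$$\begin{aligned}
\xi_1^{k+1}&:=A_1^T[\bar\lambda^k-\beta(r^{k+1}+p^{k+1})]+Cs_1^{k+1}\in\partial f_1(x_1^{k+1}),\\
\xi_2^{k+1}&:=A_2^T[\bar\lambda^k-\alpha\beta(r^{k+1}+p^{k+1})-\beta r^{k+1}]+Ds_2^{k+1}\in\partial f_2(x_2^{k+1}).
\end{aligned}\tag{2.4}$$

For $k\ge1$, define the Lagrangian gap $\ell^k$ by

$$\theta(x^k)-\theta^*=\langle\lambda^*,r^k\rangle+\ell^k.\tag{2.5}$$

The subgradient inequalities at $x^*$ and $x^k$ give

$$0\le\ell^k\le\sum_{i=1}^2\langle\xi_i^k-A_i^T\lambda^*,x_i^k-x_i^*\rangle.\tag{2.6}$$

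The next lemma is the standard contraction identity (compare [3] and [4, Lemma 3.2]), written for two arbitrary trajectories.

**Lemma 2.1.** *Let $\Delta$ denote the difference of corresponding quantities along two trajectories. Put $S_k=\sum_i\langle\Delta\xi_i^k,\Delta x_i^k\rangle\ge0$ and*

$$G_k=\|\Delta s_1^k\|_C^2+\|\Delta s_2^k\|_D^2+\beta\big[(1-\alpha)\|\Delta p^k\|^2+2(1-\alpha)\langle\Delta p^k,\Delta r^k\rangle+(2-\sigma)\|\Delta r^k\|^2\big].$$

*Then*

$$\|\Delta w^{k+1}\|_H^2=\|\Delta\bar w^k\|_H^2-G_{k+1}-2S_{k+1}.\tag{2.7}$$

*Under (A), $G_{k+1}\ge\nu\|\Delta\bar w^k-\Delta w^{k+1}\|_H^2$. Under (B),*

$$G_{k+1}=\|\Delta w^k-\Delta w^{k+1}\|_H^2+2\beta\langle\Delta p^{k+1},\Delta r^{k+1}\rangle\ge\|\Delta s_2^{k+1}\|_D^2\ge0.\tag{2.8}$$

**Proof.** Both summands of $S_k$ are nonnegative by monotonicity. Omit $\Delta$ and the indices, and put $a=A_2x_2$. Substituting $A_1x_1=r-a$ and $\bar\lambda=\zeta(\bar w)+\alpha\beta(a+p)$ in (2.4) gives

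$$S=\langle\zeta(\bar w),r\rangle-\beta\|r\|^2+(1-\alpha)\beta\langle p,a-r\rangle+\langle Cs_1,x_1\rangle+\langle Ds_2,x_2\rangle.$$

By (2.3),

$$2\langle\zeta(\bar w),r\rangle=\frac{\|\zeta(\bar w)\|^2-\|\zeta(w)\|^2}{\sigma\beta}+\sigma\beta\|r\|^2.$$

Use $2\langle p,a\rangle=\|a+p\|^2-\|a\|^2-\|p\|^2$, and the same identity for the terms in $C$ and $D$. This proves (2.7). Next, (2.2) and (2.3) give

$$\|\bar w-w\|_H^2=\|s_1\|_C^2+\|s_2\|_D^2+\beta[(1-\alpha)\|p\|^2+\sigma\|r\|^2].$$

Under (A), it follows from (1.4) that $G-\nu\|\bar w-w\|_H^2$ is at least $\beta$ times the quadratic form in (1.6), evaluated at $(p,r)$. Under (B), $G=\|s_1\|_C^2+\|s_2\|_D^2+\beta\|p+r\|^2$, which gives (2.8). ∎

## 3. Convergence analysis

### 3.1. Contraction properties

Let $\kappa=\rho/(1-\rho)$ and $d^k=w^k-w^{k-1}$. For $k\ge0$, define

$$z^k=\begin{pmatrix}H^{1/2}(w^k-w^*+\kappa d^k)\\ \kappa H^{1/2}d^k\end{pmatrix},\qquad g^k=z^k-z^{k+1},\qquad R=\|z^0\|,\qquad\Lambda=\frac{\|\lambda^*\|}{\sqrt{\sigma\beta}}.\tag{3.1}$$

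For the usual start $w^{-1}=w^0$, we have $R=\|w^0-w^*\|_H$. Define $K\ge1$ by

$$K=\Big(\nu(1-\rho)-\frac{\rho(1+\rho)}{1-\rho}\Big)^{-1}\ \text{ under (A)},\qquad K=9\ \text{ under (B)}.$$

**Lemma 3.1.** *Under Assumption 2.1, every trajectory has the following properties.*

*(i) $\|z^{k+1}\|^2+2\ell^{k+1}\le\|z^k\|^2$.*

*(ii) For every integer $h\ge1$, $\|z^{k+h}-z^k\|$ is nonincreasing in $k$.*

*(iii) $\sum_{k\ge1}\|g^k\|^2\le KR^2$, and $\sum_{k\ge n}\|g^{k+1}-g^k\|^2\le K\|g^n\|^2$ for every $n\ge0$.*

*(iv) $\|r^{k+1}\|\le\|g^k\|/\sqrt{\sigma\beta}$, and there is a vector $e$ with $\|e\|\le1$ such that $\langle\lambda^*,r^{k+1}\rangle=\Lambda\langle e,g^k\rangle$ for all $k$.*

**Proof.** The first component of $g^k$ is $H^{1/2}(\bar w^k-w^{k+1})/(1-\rho)$. By (2.3), $r^{k+1}$ is therefore the image of $g^k$ under a fixed linear map of norm at most $1/\sqrt{\sigma\beta}$. This proves (iv).

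*Case (A).* Take two trajectories, and put

$$u=\Delta w^k+\kappa\Delta d^k,\qquad d=\Delta d^k,\qquad a=(\Delta\bar w^k-\Delta w^{k+1})/(1-\rho).$$

The next values of $u$ and $d$ are $u^+=u-a$ and $d^+=\rho d-(1-\rho)a$. Also $u=\Delta\bar w^k+\kappa\rho d$. Lemma 2.1 gives

$$2\langle\Delta\bar w^k,Ha\rangle\ge(1+\nu)(1-\rho)\|a\|_H^2+2S_{k+1}.$$

Consequently,

$$\|u^+\|_H^2-\|u\|_H^2\le[\rho-\nu(1-\rho)]\|a\|_H^2+\kappa\rho\big(\|d\|_H^2+\|a\|_H^2-\|d+a\|_H^2\big)-2S_{k+1}.$$

We also have the identity

$$\kappa^2\big(\|d^+\|_H^2-\|d\|_H^2\big)=\kappa\rho\big(\|a\|_H^2-\|d\|_H^2-\rho\|d+a\|_H^2\big).$$

Add these two relations. The coefficient of $\|a\|_H^2$ is $-1/K$. Since $\kappa(d-d^+)=\rho(d+a)$ and $\kappa\rho(1+\rho)\ge\rho^2$, we obtain

$$\|\Delta z^{k+1}\|^2\le\|\Delta z^k\|^2-K^{-1}\|\Delta g^k\|^2-2S_{k+1}.\tag{3.2}$$

Comparison with $w^*$, together with (2.6), gives (i) and the first part of (iii). Comparison with the shift by $h$ gives (ii). For $h=1$ it also gives the second part of (iii).

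*Case (B).* Parts (i) and (ii) follow from (2.6), (2.7) and $G_k\ge0$. Here $\xi_2^k=A_2^T\lambda^k+Ds_2^k$. For two trajectories and $k\ge1$, put

$$T_k=\langle\Delta\xi_2^k-\Delta\xi_2^{k+1},\Delta x_2^k-\Delta x_2^{k+1}\rangle.$$

Since $D\succeq0$,

$$2T_k\le2\beta\langle\Delta p^{k+1},\Delta r^{k+1}\rangle+\|\Delta s_2^k\|_D^2-\|\Delta s_2^{k+1}\|_D^2.$$

Summing and using (2.7) and (2.8), we get, for $n'>n\ge0$,

$$\sum_{k=n+1}^{n'}\big(\|\Delta w^k-\Delta w^{k+1}\|_H^2+2T_k\big)\le\sum_{k=n}^{n'}G_{k+1}\le\|\Delta w^n\|_H^2.\tag{3.3}$$

Write $[k,l]=\langle\xi_2^k-\xi_2^l,x_2^k-x_2^l\rangle\ge0$. For $\Delta w^k=w^k-w^*$ we have $T_k=[k,k+1]$, and (3.3) gives the first part of (iii). For $\Delta w^k=w^k-w^{k+1}$, the parallelogram identity gives

$$T_k=2[k,k+1]+2[k+1,k+2]-[k,k+2]\ge-[k,k+2].$$

Applying (2.7) to $w^k-w^{k+2}$ shows that

$$2\sum_{k>n}[k,k+2]\le\|w^n-w^{n+2}\|_H^2\le4\|g^n\|^2.$$

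Thus (3.3) gives $\sum_{k>n}\|g^{k+1}-g^k\|^2\le5\|g^n\|^2$. The term $k=n$ is at most $4\|g^n\|^2$. ∎

Lemma 3.1 yields the familiar estimates

$$\|g^k\|\le R\sqrt{K/k},\qquad\|g^k\|=o(k^{-1/2}),\qquad\ell^{k+1}\le R\|g^k\|,\qquad\sum_{k\ge1}\ell^k\le R^2/2.\tag{3.4}$$

Together with (2.5), they give (1.5). To go further, we use property (ii) for large $h$.

### 3.2. Iteration complexity

The next lemma is the main step. It applies to any orbit of an averaged operator with a fixed point.

**Lemma 3.2.** *Let $\{z^k\}_{k\ge0}$ satisfy $\|z^k\|\le R$ and property (ii) of Lemma 3.1. Put $g^k=z^k-z^{k+1}$, and suppose that*

$$\|g^0\|\le v,\qquad\sum_{k\ge0}\|g^{k+1}-g^k\|^2\le v^2.$$

*Let $\|e\|\le1$, and let $B\ge1$ and $L\ge h\ge2$ be integers. Then at least $Bh/8$ indices $0\le k<(B+1)L$ satisfy*

$$|\langle e,g^k\rangle|\le\frac{2R}L+4v\sqrt{\frac{h^2+2L}{BL}}.\tag{3.5}$$

**Proof.** Consider the mean and variance of $h$ consecutive steps:

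$$m^k=\frac1h\sum_{i=0}^{h-1}g^{k+i}=\frac{z^k-z^{k+h}}h,\qquad V_k=\frac1h\sum_{i=0}^{h-1}\|g^{k+i}-m^k\|^2=\frac1h\sum_{i=0}^{h-1}\|g^{k+i}\|^2-\|m^k\|^2.$$

By property (ii), the last expression is a difference of two nonincreasing sequences in $[0,v^2]$. Moreover,

$$V_k\le\frac1h\sum_{i=0}^{h-1}\|g^{k+i}-g^k\|^2\le h\sum_{i=0}^{h-2}\|g^{k+i+1}-g^{k+i}\|^2.$$

Hence

$$\sum_{k\ge0}|V_{k+1}-V_k|\le2v^2,\qquad\sum_{k\ge0}V_k\le h^2v^2.\tag{3.6}$$

Divide $\{0,\dots,BL-1\}$ into $B$ consecutive blocks of length $L$. The maximum of $V_k$ on a block is at most its mean plus its total variation on that block. By (3.6), these maxima sum to at most $(h^2/L+2)v^2$. Thus, throughout at least $B/2$ of the blocks,

$$V_k\le U:=\frac{2(h^2+2L)v^2}{BL}.$$

We claim that each such block contains an index $k$ with

$$|\langle e,m^k\rangle|\le\max\{2R/L,\sqrt{2U}\}.\tag{3.7}$$

If the block starts at $n$, the average of $m^k$ over it is

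$$\frac1{hL}\sum_{i=0}^{h-1}(z^{n+i}-z^{n+L+i}),$$

which has norm at most $2R/L$. This proves (3.7) when $\langle e,m^k\rangle$ has one sign on the block.

Otherwise, the block contains consecutive indices with $\langle e,m^k\rangle\langle e,m^{k+1}\rangle\le0$. The two corresponding windows share $h-1\ge h/2$ steps. By Jensen's inequality, the mean of the shared steps is within $\sqrt{2U}$ of both $m^k$ and $m^{k+1}$. Hence $\|m^{k+1}-m^k\|\le2\sqrt{2U}$, and one of the two indices satisfies (3.7).

For an index $k$ in the block satisfying (3.7), at least $h/2$ of the steps $g^k,\dots,g^{k+h-1}$ lie within $\sqrt{2U}$ of $m^k$, by Markov's inequality. These steps satisfy (3.5). Since $h\le L$, each step is counted for at most two blocks. The number of distinct indices is therefore at least $Bh/8$. ∎

**Theorem 3.1.** *Let (1.4), Assumption 2.1 and either (A) or (B) hold. For all integers $1\le j\le N$, at least $j$ of the indices $k\in\{N+1,\dots,2N\}$ satisfy*

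$$|\theta(x^k)-\theta^*|\le90K\,R(R+\Lambda)\max\Big\{N^{-2/3},\frac{\sqrt j}N\Big\}.\tag{3.8}$$

**Proof.** Put $J=\max\{j,N^{2/3}\}$ and $h=\lceil4\sqrt J\rceil$. Then $h\le5\sqrt J$ and $h^3\ge N$.

If $h(h+1)>N$, then $30J>N$. By (2.5), Lemma 3.1(iv) and (3.4), every $k>N$ satisfies

$$|\theta(x^k)-\theta^*|\le R(R+\Lambda)\sqrt{K/N},$$

which implies (3.8).

Otherwise, take $B=h$ and $L=\lfloor N/(h+1)\rfloor$. Then $L\ge h$, $L\ge N/(4h)$ and $(B+1)L\le N$. Apply Lemma 3.2 to $\{z^{N+k}\}_{k\ge0}$ with

$$v=\sqrt K\|g^N\|\le KR/\sqrt N.$$

It gives at least $h^2/8$ indices $k\in\{N+1,\dots,2N\}$ with

$$|\langle\lambda^*,r^k\rangle|\le\Lambda\Big(\frac{8Rh}N+\frac{4KR}{\sqrt N}\sqrt{\frac{4h^2}N+\frac2h}\Big)\le\frac{18K\Lambda Rh}N.$$

By (3.4), at most $h^2/16$ indices have $\ell^k>8R^2/h^2$. After removing them, at least $h^2/16\ge j$ indices remain. On these, $\ell^k\le8R^2h/N$. Now (2.5) and $h\le5\sqrt J$ give (3.8). ∎

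A good iterate can be identified without knowing $\theta^*$ or $\lambda^*$. Define

$$\hat\theta_N=\frac1N\sum_{k=N+1}^{2N}\theta(x^k),\qquad k_N\in\arg\min_{N<k\le2N}|\theta(x^k)-\hat\theta_N|.\tag{3.9}$$

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, the following hold.*

*(i) $\min_{1\le i\le k}|\theta(x^i)-\theta^*|=o(k^{-2/3})$.*

*(ii) $|\theta(x^{k_N})-\theta^*|\le94K\,R(R+\Lambda)N^{-2/3}$ for every $N\ge1$.*

*(iii) $|\theta(x^{k_N})-\theta^*|=o(N^{-2/3})$ and $\|r^{k_N}\|=o(N^{-1/2})$.*

**Proof.** Fix $M\ge1$. For large $N$, apply Lemma 3.2 to $\{z^{N+k}\}_{k\ge0}$ with

$$L=\lceil MN^{2/3}\rceil,\qquad h=\lceil M^2N^{1/3}\rceil,\qquad B=\lfloor N/L\rfloor-1,\qquad v=\sqrt K\|g^N\|.$$

Since $v=o(N^{-1/2})$, the second term in (3.5) is $o(N^{-2/3})$. One of the resulting indices has $\ell^k\le4R^2/(Bh)$, and $Bh\sim MN^{2/3}$. Therefore

$$\limsup_{N\to\infty}N^{2/3}\min_{N<k\le2N}|\theta(x^k)-\theta^*|\le\frac{2R\Lambda+4R^2}M.$$

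As $M$ is arbitrary, this limit is zero, which proves (i).

Summing (2.5) and using Lemma 3.1(iv), we get $|\hat\theta_N-\theta^*|\le(2R\Lambda+R^2/2)/N$. By (3.9),

$$|\theta(x^{k_N})-\theta^*|\le\min_{N<k\le2N}|\theta(x^k)-\theta^*|+2|\hat\theta_N-\theta^*|.$$

Parts (ii) and (iii) follow from Theorem 3.1, the preceding limit, Lemma 3.1(iv) and (3.4). ∎

**Remark 3.1.** Quadratic problems cannot attain the exponent $2/3$. Suppose that the $\theta_i$ are convex quadratics and the $\mathcal X_i$ are affine. Then $\ell^k=\mathcal Q(x^k-x^*)$ for a positive semidefinite quadratic form $\mathcal Q$, and $w^*+w^k-w^{k+1}$ is also a trajectory. Apply (3.4) to this trajectory, starting at $\lfloor N/2\rfloor$. For $k>N$ we obtain

$$\|g^k-g^{k-1}\|=O(R/N),\qquad\mathcal Q(x^{k+1}-x^k)=O(R^2N^{-3/2}).$$

Since $\ell^k=O(R^2N^{-1/2})$, consecutive objective errors differ by $O(R(R+\Lambda)/N)$. Their mean over $N<k\le2N$ has the same bound. Hence so does the smallest absolute error.

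## 4. A counterexample to any exponent larger than 2/3

Fix $(\alpha,\gamma,\tau,\rho)$ satisfying (A) or (B). In the constructions below,

$$\beta=1,\quad A_1=A_2=I,\quad b=0,\quad C=c_1I,\quad D=c_2I,\qquad c_1\ge0,\quad c_2\ge\tau-1.\tag{4.1}$$

This includes the methods without proximal terms and the indefinite linearization in [8]. By (2.1), both subproblems are strongly convex.

The constants $c>0$ and $q\in(0,1)$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the fixed parameters and may change between statements. We identify $\mathbb C$ with $\mathbb R^2$ and use the real inner product.

We use three elementary operations.

- On a direct sum of problems, (1.3) acts separately on each summand, and the objective errors add.
- Adding $\langle\lambda^*,x_i\rangle$ to each $\theta_i$ and shifting the initial multipliers by $\lambda^*$ leaves the primal iterates unchanged. It adds $\langle\lambda^*,r^k\rangle$ to $\theta(x^k)$.
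- When the $\mathcal X_i$ are subspaces, replacing $\theta_i$ by $t^2\theta_i(\cdot/t)$, $t>0$, multiplies trajectories and saddle points by $t$, and objective errors by $t^2$.

### 4.1. A linear model

Two subspaces meeting at a small angle are a standard source of slow convergence [11,12,18]. For $\omega\in\mathbb R$, let $\mathcal P_\omega$ be the problem with

$$\theta_1=\theta_2=0,\qquad\mathcal X_1=\{(u,\omega u):u\in\mathbb C\},\qquad\mathcal X_2=\mathbb C\times\{0\}.$$

It has the saddle point $0$. Write vectors in $\mathbb C^2$ as $a=(a',a'')$, and put $\eta^k=(\xi_2^k)''$.

We also use a *forced recursion*, in which $x_2^k$ is computed over $\mathbb C\times\{y^k\}$ for a prescribed sequence $\{y^k\}_{k\ge1}$. By linearity,

$$\eta^k=\eta_0^k+\sum_{l=1}^kQ_{k-l}\,y^l,\tag{4.2}$$

where $\eta_0^k$ is the output without forcing and the scalars $Q_j$ depend on $\omega$.

**Lemma 4.1.** *(i) Uniformly for $|\omega|\le1$, we have $Q_j=O(1)$ and, for $j\ge2$,*

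$$Q_{j+1}-Q_j=O(|\omega|+q^j),\qquad Q_{j+1}-2Q_j+Q_{j-1}=O(\omega^2+q^j).$$

*(ii) There is $\chi\ge0$ such that, for every sufficiently small $\phi>0$, some $\mathcal P_\omega$ with $\omega\asymp\phi$ has a trajectory with $w^{-1}=w^0$, $\|w^0\|=O(1)$ and*

$$\eta^k=\mu^k+O(\phi q^k),\qquad(r^k)''=\varrho\,\eta^k\qquad(k\ge1),\tag{4.3}$$

*where $\log\mu=\mathrm i\phi-\chi\phi^2+O(\phi^3)$ and $|\varrho|\asymp\phi$.*

**Proof.** (i) A step of (1.3) depends on $\bar w$ only through

$$c_1\bar x_1,\qquad\zeta(\bar w),\qquad(1-\alpha)\bar x_2,\qquad c_2\bar x_2.$$

All four are $O(\|\bar w\|_H)$. This is clear from (2.2) if $1+c_2-\alpha>0$. Otherwise, (2.1) forces $\alpha=1$ and $c_2=0$, so the last two vanish. Thus every trajectory of $\mathcal P_\omega$ satisfies

$$\|w^{k+1}\|=O(\|\bar w^k\|_H)=O(\|z^k\|).\tag{4.4}$$

Let $M_\omega$ be the matrix mapping $(w^k,w^{k-1})$ to $(w^{k+1},w^k)$. By (4.4) and Lemma 3.1(i), its powers are bounded uniformly in $\omega$. Applying (4.4) to $w^k-w^{k+1}$ and using (3.4), we see that $(I-M_0)M_0^j\to0$. The dimension is fixed, so this convergence is geometric.

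The parameter $\omega$ enters only through the projection onto $\mathcal X_1$. Hence $M_\omega-M_0=O(|\omega|)$. The identity

$$M_\omega^j=M_0^j+\sum_{l=0}^{j-1}M_0^{j-1-l}(M_\omega-M_0)M_\omega^l$$

now gives $(I-M_\omega)M_\omega^j=O(|\omega|+q^j)$. Multiplying two such estimates gives $(I-M_\omega)^2M_\omega^j=O(\omega^2+q^j)$.

The input $y^k$ adds $y^k$ to $(x_2^k)''$ and $-\gamma y^k$ to $(\lambda^k)''$. The output $\eta^{k+1}$ is a uniformly bounded linear function of $(w^k,w^{k-1},y^{k+1})$. So $Q_0=O(1)$, and for $j\ge1$, $Q_j$ is obtained by multiplying $M_\omega^{j-1}$ on both sides by bounded vectors independent of $j$. This proves (i).

(ii) For small complex $t\ne0$, we seek $w$ such that the step from $\bar w=(1-t)w$ produces $w$. Take $x_1=(u,\omega u)$ and $x_2=(1,0)$, and write $\zeta=\zeta(w)$. By (2.3) and (2.4), the conditions are

$$\sigma(u+1,\omega u)=-t\zeta,\qquad\xi_2'=0,\qquad\xi_1'+\omega\xi_1''=0,\tag{4.5}$$

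where

$$\xi_2=\Big(1-t+\frac{(1+\alpha)t}\sigma\Big)\zeta+(\alpha-c_2t)x_2,\qquad\xi_1-\xi_2=t\Big(-\frac\alpha\sigma\zeta+(1-\alpha+c_2)x_2-c_1x_1\Big).$$

The first two conditions in (4.5) give

$$\zeta'=-\alpha+O(t),\qquad u=-1+O(t),\qquad\zeta''=-\sigma\omega u/t.$$

It follows that

$$\xi_1'=t(E_0+O(t)),\qquad\xi_1''=\frac{\sigma\omega}t(1+O(t)),\qquad E_0=\frac{\alpha^2}\sigma+1-\alpha+c_1+c_2>0.$$

Each $O(t)$ here is a rational function of $t$ with real coefficients, independent of $\omega$. The last condition in (4.5) therefore reads $\omega^2=-t^2E(t)$, where $E$ is a real rational function with $E(0)=E_0/\sigma$. We solve it by inverting $\mathrm i\omega=t\sqrt{E(t)}$ near zero.

Then $w=O(1)$, $|\xi_2''|\asymp1$ and $|r''|\asymp|\omega|$. Multiply $w$ by a complex scalar so that $\xi_2''=1$, and let $\varrho$ be the resulting value of $r''$.

The sequence $w^k=\pi_kw$ is a trajectory whenever

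$$(1-t)\pi_{k+1}=(1+\rho)\pi_k-\rho\pi_{k-1}.$$

The characteristic roots are $\mu=1+t/(1-\rho)+O(t^2)$ and $\tilde\mu=\rho+O(t)$. The solution

$$\pi_k=\mu^k+\frac{1-\mu^{-1}}{1-\tilde\mu}\,\tilde\mu^{k+1}\qquad(k\ge-1,\ \tilde\mu^0:=1)$$

has $\pi_{-1}=\pi_0$. For $k\ge1$, it gives $\eta^k=\pi_k$ and $(r^k)''=\varrho\pi_k$.

Finally, $\log\mu=F(\mathrm i\omega)$ for a real power series $F$ with $F(0)=0$ and $F'(0)>0$. Taking $\omega=\phi/F'(0)$ gives (4.3) and the expansion of $\log\mu$, with $\chi$ real. Trajectories are bounded, so $\chi\ge0$. ∎

### 4.2. An objective error with rare sign changes

For $P>0$, put $Z=P/2+P\mathbb Z$. We superpose the modes (4.3) so that the objective error is small only near $Z$.

**Lemma 4.2.** *There is a constant $P_0\ge4$ with the following property. Let $N$ be sufficiently large and $P_0\sqrt N\le P\le P_0N^{2/3}$. There is a problem of dimension $O(N^{1/3})$, with linear $\theta_i$, subspaces $\mathcal X_i$ and $\theta^*=0$, and a start $w^{-1}=w^0$ with $R,\Lambda=O(1)$, such that for $1\le k\le2N$,*

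$$|\theta(x^k)|\ge\frac cP\ \text{ if }\operatorname{dist}(k,Z)\ge\frac NP,\qquad|\theta(x^k)|=O\Big(\frac1P\Big)\ \text{ if }\operatorname{dist}(k,Z)\le\frac NP.\tag{4.6}$$

**Proof.** For odd $n\ge1$, put

$$\phi_n=\frac{n\pi}P,\qquad B_n=\frac4{\pi n}\Big(\frac1P+\sqrt N\phi_n^2\Big)e^{-N\phi_n^2}.$$

Comparison with a Gaussian integral gives $P^{-1}\sum_n\phi_n^le^{-N\phi_n^2}=O(N^{-(l+1)/2})$ for each fixed $l\ge0$. Hence

$$\sum_nB_n/\phi_n=O(1),\qquad\sum_nB_n(\phi_n+N\phi_n^3)=O(1/N).\tag{4.7}$$

For each odd $n$ with $\phi_n\le N^{-1/3}$, take the trajectory of Lemma 4.1(ii), with data $\eta_n^k,\mu_n,\varrho_n$. Multiply it by $(B_n/|\varrho_n|)^{1/2}$. Add a linear objective with multiplier $(0,\lambda_n)$, where $|\lambda_n|=(B_n/|\varrho_n|)^{1/2}$. Choose the argument of $\lambda_n$ so that the objective value at step $k$ is

$$B_n\operatorname{Im}\big(e^{-\mathrm i\phi_nP/2}\eta_n^k\big).$$

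The direct sum has $R,\Lambda=O(1)$, by (4.7).

For the retained indices and $k\le2N$,

$$\eta_n^k=e^{(\mathrm i\phi_n-\chi\phi_n^2)k}+O(\phi_n+N\phi_n^3).$$

For the omitted indices, $N\phi_n^3>1$. Thus (4.7) gives

$$\theta(x^k)=Y(N+\chi k,\ k-P/2)+O(1/N),\tag{4.8}$$

where

$$Y(t,x)=\Big(\frac1P-\sqrt N\,\partial_x^2\Big)\sum_{n\text{ odd}}\frac4{\pi n}e^{-t\phi_n^2}\sin(\phi_nx).$$

The sum is the convolution of the square wave $\operatorname{sgn}\sin(\pi x/P)$ with the heat kernel $\Gamma_t(x)=(4\pi t)^{-1/2}e^{-x^2/(4t)}$. Its second derivative is $2\sum_{l\in\mathbb Z}(-1)^l\Gamma_t'(x-lP)$.

The function $Y$ is odd in $x$ and changes sign under $x\mapsto x+P$. So it suffices to consider $0\le x\le P/2$. For such $x$ and $N\le t\le(1+2\chi)N$, Gaussian tail bounds give

$$Y(t,x)=\frac1P\operatorname{erf}\Big(\frac x{2\sqrt t}\Big)+\frac{\sqrt N\,x}t\Gamma_t(x)+O\big(P^{-1}e^{-cP^2/N}\big).\tag{4.9}$$

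Both main terms are nonnegative. The first is at least $c/P$ when $x\ge\sqrt N$. The second is at least $cx/N\ge c/P$ when $N/P\le x\le\sqrt N$. Both are $O(1/P)$ when $x\le N/P$. These constants do not depend on $P_0$. Taking first $P_0$ and then $N$ large absorbs the errors in (4.8) and (4.9). ∎

### 4.3. A polyhedral problem with prescribed pulses

The next problem has a positive objective value exactly near $Z$. We first construct its trajectory and then fit a convex function to it, as in convex interpolation [19].

**Lemma 4.3.** *Let $m$ be a sufficiently large even integer, $N=m^3$ and $P=m^2$. There is a problem of dimension $O(\sqrt N)$, with piecewise linear $\theta_i$, subspaces $\mathcal X_i$, saddle point $0$ and $\theta^*=0$, and a start $w^{-1}=w^0$ with $R=O(1)$, such that for $1\le k\le2N$,*

$$\theta(x^k)\ge c/P\ \text{ if }\operatorname{dist}(k,Z)\le m,\qquad\theta(x^k)=0\ \text{ otherwise}.\tag{4.10}$$

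**Proof.** *Step 1: the motion without forcing.* Let $d=\lfloor\varepsilon_1\sqrt N\rfloor$ and $W=d/N$. For $n=1,\dots,d$, take the mode of Lemma 4.1(ii) with $\phi_n=n/N$ and multiply it by $d^{-1/2}$. The direct sum has $\|w^0\|=O(1)$ and output

$$\eta_0^k=d^{-1/2}(\mu_n^k)_{n=1}^d+O(Wq^k).$$

Put $\mu_n^x=\exp(x\log\mu_n)$ for real $x$. Fix $\varepsilon_1>0$ so small that $|\mu_n^x-e^{\mathrm i\phi_nx}|\le0.01$ for all $n$ and $|x|\le2N$. From now on $W\asymp N^{-1/2}$. In particular, $mW\to0$ and $PW\to\infty$.

Define

$$\psi(x)=\frac1d\operatorname{Re}\sum_{n=1}^d\mu_n^x,\qquad a(t)=d^{-1/2}\big(\overline{\mu_n^{-t}}\big)_{n=1}^d,$$

where the long bar denotes complex conjugation. For $0\le t\le2N$, we have $\|a(t)\|\le2$ and

$$\langle a(t),\eta_0^k\rangle=\psi(k-t)+O(Wq^k).$$

For $|x|\le1/W$, we have $(\log\mu_n)^2\mu_n^x=-\phi_n^2e^{\mathrm i\phi_nx}(1+O(W))$. Also $\cos1>1/2$ and $d^{-1}\sum_n\phi_n^2\ge W^2/3$. For large $m$, it follows that

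$$\psi(0)=1,\qquad\psi'(0)=O(W^2),\qquad-2W^2\le\psi''(x)\le-W^2/6\quad(|x|\le1/W).\tag{4.11}$$

Moreover,

$$\psi(x)\le0.9\qquad(1/W\le|x|\le2N).\tag{4.12}$$

Indeed, $\psi(x)$ is within $0.01$ of $d^{-1}\sum_n\cos(nx/N)$. For $1\le W|x|\le4$, this average equals $\sin(Wx)/(Wx)+O(1/d)$ and is at most $0.85$. For $W|x|\ge4$, the geometric sum formula bounds it by $\pi/(W|x|)<0.8$.

*Step 2: the pulses.* For $s=1,\dots,2m$, put

$$k_s=(s-\tfrac12)P,\qquad I_s=\{k_s-m,\dots,k_s+m\}.$$

We will choose real numbers $t_s$ with $|t_s-k_s|\le1/(10W)$. Set $a_s=a(t_s)$ and $\delta=\varepsilon_2/P$. Apply the forced recursion to the direct sum, with

$$y^k=\delta a_s\ \text{ for }k\in I_s,\qquad y^k=0\ \text{ otherwise}.$$

Below, the implicit constants do not depend on $\varepsilon_2$ or the $t_s$. We take $\varepsilon_2$ small, and then $m$ large.

In (4.2), each $Q_j$ is now a diagonal matrix that satisfies Lemma 4.1(i) with $|\omega|$ replaced by $W$. Put $\Psi_s(k)=\langle a_s,\eta^k\rangle$. Since $\sum_l\|y^l\|=O(m^2\delta)=O(\varepsilon_2)$, every choice of the $t_s$ gives

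$$\Psi_s(k)=\psi(k-t_s)+O(\varepsilon_2)\qquad(1\le k\le2N).\tag{4.13}$$

In the range $|k-k_s|\le2/W$, later pulses have no effect. There we write

$$\Psi_s(k)=\psi(k-t_s)+\Phi_s(k)+\Theta_s(k).\tag{4.14}$$

The term $\Phi_s$ contains the earlier pulses and the initial transient. These began or ended at least $P/4$ steps before $k$. By Lemma 4.1, the first and second differences of $\Phi_s$ are $O(\varepsilon_2W)$ and $O(\varepsilon_2W^2)$.

The term $\Theta_s$ is the response to pulse $s$. With $Q_j=0$ for $j<0$,

$$\Theta_s(k)=\delta\sum_{j=k-k_s-m}^{k-k_s+m}\langle a_s,Q_ja_s\rangle.$$

Its first difference contains only two terms, so

$$|\Theta_s(k+1)-\Theta_s(k)|=O(\delta)=O(\varepsilon_2mW^2).\tag{4.15}$$

*Step 3: the choice of $t_s$.* Suppose that $t_1,\dots,t_{s-1}$ have been chosen. The quantity $\Psi_s(k_s+m)-\Psi_s(k_s-m)$ is a continuous function of $t_s$.

At $t_s=k_s\pm1/(10W)$, the contribution of $\psi$ to this quantity has sign $\pm$ and absolute value at least $mW/40$, by (4.11). The other two contributions are $O(\varepsilon_2mW)$. The intermediate value theorem therefore gives $t_s$ with

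$$\Psi_s(k_s-m)=\Psi_s(k_s+m)=:h_s.\tag{4.16}$$

Since $|k_s\pm m-t_s|\le1/(9W)$, relations (4.11) and (4.13) give $h_s\ge0.95$.

*Step 4: separation.* We claim that, for $1\le k\le2N$,

$$\Psi_s(k)\ge h_s\ \text{ if }k\in I_s,\qquad\Psi_s(k)\le h_s\ \text{ if }k\notin I_s.\tag{4.17}$$

For $|k-t_s|\ge1/W$, this follows from (4.12) and (4.13).

On the interval $|k-t_s|\le1/W$, the second differences of $\psi(k-t_s)+\Phi_s(k)$ are at most $-W^2/8$. Let $i_1<i_2<i_3$ be integers in this interval with $i_3-i_1\ge2m$. By (4.14) and (4.15),

$$\frac{\Psi_s(i_3)-\Psi_s(i_2)}{i_3-i_2}-\frac{\Psi_s(i_2)-\Psi_s(i_1)}{i_2-i_1}\le-\frac{mW^2}8+O(\varepsilon_2mW^2)<0.$$

For $k\ne k_s\pm m$, apply this to $k_s-m$, $k$ and $k_s+m$, arranged in increasing order. Together with (4.16), it gives (4.17).

*Step 5: the convex function.* On $\mathbb C^d$, define

$$\Xi(\eta)=\delta\max\Big\{0,\ \max_s\big(\langle a_s,\eta\rangle-h_s\big)\Big\},\qquad\varphi(y)=\max_{\eta\in\{0,\eta^1,\dots,\eta^{2N}\}}\big\{\langle\eta,y\rangle-\Xi(\eta)\big\}.$$

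Since $\Xi\ge0=\Xi(0)$, the convex piecewise linear function $\varphi$ satisfies $\varphi\ge0=\varphi(0)$.

By (4.17), $y^k\in\partial\Xi(\eta^k)$. The maximum defining $\varphi(y^k)$ is therefore attained at $\eta^k$. It follows that

$$\eta^k\in\partial\varphi(y^k),\qquad\varphi(y^k)=\delta h_s\ \text{ for }k\in I_s,\qquad\varphi(y^k)=0\ \text{ otherwise}.$$

Keep $\theta_1=0$ and the subspace $\mathcal X_1$ of the direct sum. Take $\mathcal X_2=\mathbb C^d\times\mathbb C^d$ and $\theta_2(x_2)=\varphi(x_2'')$. This problem has the saddle point $0$.

For $1\le k\le2N$, the forced recursion has $\xi_2^k=(0,\eta^k)\in\partial\theta_2(x_2^k)$, so it satisfies all the optimality conditions (2.4). By strong convexity of the subproblems, it coincides with the trajectory of (1.3) up to step $2N$. This proves (4.10). ∎

### 4.4. The lower bound

**Theorem 4.1.** *Fix parameters satisfying (4.1) and either (A) or (B). There is $c>0$ such that the following hold.*

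*(i) For all integers $1\le j\le N$, there is a problem of dimension $O(\sqrt N)$ with piecewise linear $\theta_i$ and subspaces $\mathcal X_i$, a saddle point with $\Lambda\le1$, and a start $w^{-1}=w^0$ with $R\le1$, such that fewer than $j$ indices $1\le k\le2N$ satisfy*

$$|\theta(x^k)-\theta^*|\le c\max\{N^{-2/3},\sqrt j/N\}.$$

*(ii) For every $N\ge1$, there is a problem $\mathcal P_\omega$ and a start $w^{-1}=w^0$ with $R\le1$ such that $\min_{1\le k\le2N}\|r^k\|\ge c/\sqrt N$.*

**Proof.** By scaling, it suffices to obtain $R,\Lambda=O(1)$. It also suffices to treat large $N$. Indeed, the examples for $j=1$ and for (ii) at one fixed large horizon serve all smaller horizons, after $c$ is decreased.

(i) First suppose that $j\le N^{2/3}$. We show that every error up to step $2N$ is at least a constant times $N^{-2/3}$. For this purpose, we may increase $N$ by a bounded factor and assume $N=m^3$ with $m$ even. Put $P=m^2$, so that $N/P=m$.

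Take the problem of Lemma 4.2 and multiply its linear objective by a small constant $\varepsilon_3>0$. Adjust the initial multiplier so that the primal iterates do not change. Form the direct sum with the problem of Lemma 4.3.

If $\operatorname{dist}(k,Z)>m$, the second summand has value zero, and the absolute error is at least $\varepsilon_3c/P$. If $\operatorname{dist}(k,Z)\le m$, the error is at least $c/P-O(\varepsilon_3/P)\ge c/(2P)$. Since $P=N^{2/3}$, this proves the claim.

Now suppose that $j>N^{2/3}$. Use Lemma 4.2 alone, with $P=P_0N/\sqrt j$. The number of indices $1\le k\le2N$ with $\operatorname{dist}(k,Z)<N/P$ is at most

$$(2N/P+1)^2\le9N^2/P^2<j.$$

All other indices have absolute error at least $c/P=c\sqrt j/(P_0N)$.

(ii) Take $\phi=N^{-1/2}$ in Lemma 4.1(ii). For $1\le k\le2N$, we have $|\eta^k|\ge e^{-2\chi}/2$ when $N$ is large. Hence $\|r^k\|\ge|\varrho\eta^k|\ge c/\sqrt N$. ∎

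**Remark 4.1.** In [8], the inertial parameters may vary in $[0,1/3)$, subject to $\sum_k\rho_k\|w^k-w^{k-1}\|_H^2<\infty$. This hypothesis alone does not imply Theorem 3.2. Consider the following variant of the scalar example in [8]:

$$\min\{x_2\mid0\cdot x_1+x_2=0,\ x_1\in\{0\},\ x_2\in\mathbb R\},\qquad\beta=1,\quad\alpha=\gamma=\tfrac12,\quad D=-\tfrac15.$$

These parameters are allowed in [8]. One step maps $(\bar x_2,\bar\lambda-1)$ to its image under

$$\begin{pmatrix}-7/8&5/4\\-1/16&3/8\end{pmatrix}.$$

This matrix has the eigenvalue $-\vartheta$, where $\vartheta=(1+\sqrt5)/4$, with an eigenvector $u$ whose first entry is $1$.

For a large integer $n_0$, put $a_k=(k+n_0)^{-1/2}/\log(k+n_0)$ for $k\ge1$, and $a_0=a_1/\vartheta$. Start from $(x_2^0,\lambda^0-1)=a_0u$ with $w^{-1}=w^0$, and take

$$\rho_0=0,\qquad\rho_k=\frac{a_{k+1}/\vartheta-a_k}{a_k+a_{k-1}}\in(0,1/8)\quad(k\ge1).$$

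Then $(x_2^k,\lambda^k-1)=(-1)^ka_ku$. The summability hypothesis holds because $\sum_ka_k^2<\infty$. However, the best objective error is $a_k\asymp1/(\sqrt k\log k)$.

## 5. Conclusion

We have determined the worst-case complexity in the best function value for proximal ADMM and for the inertial Peaceman–Rachford schemes satisfying (A), on convex problems with a saddle point. The exponent is $2/3$, strictly between the last-iterate exponent $1/2$ and the ergodic exponent $1$. The selection rule (3.9) attains it. Theorems 3.1 and 4.1 also give the exact order of every order statistic of the errors over $N<k\le2N$. The best feasibility residue keeps the exponent $1/2$.

The examples attaining $2/3$ depend on the horizon, and their dimension grows with it. The optimal exponent in a fixed dimension remains open. It would also be useful to treat ADMM with a dual step size larger than one, which Lemma 3.1 does not cover.
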